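\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dist}{\operatorname{dist}}

\title{Cut in Half! Spectral Separation of Powered Graphs\\ via Edge Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable power operator of Jin, Chang, Zhu and Sojoudi is a weighted sum of the distance matrices of a graph. On the sparse stochastic block model it has two informative eigenvalues, well separated from the rest. Known proofs pass through self-avoiding paths and the trace method. We give a short proof that uses neither. Deleting a few random edges expresses the distance-$k$ matrix as an average of products of two matrices of half the range, joined by independent edges. The matrix Bernstein inequality then halves the excess exponent in any bound on the noise, so the trivial bound improves itself to the required one. The proof covers the full range of model parameters and all real weights. It also determines exactly which weights give the eigenvalue orders originally stated.
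\end{abstract}

\section{Introduction}

Spectral methods on graphs, including graph convolutional networks, need an operator whose leading eigenvectors describe global structure. On sparse graphs the adjacency matrix fails this test, because its leading eigenvectors concentrate near vertices of high degree. \citet{jin} replace it with a combination of distance matrices, and support this choice by a spectral separation theorem (their Theorem~3) in the following model.

\begin{definition}[Two-community stochastic block model]
Labels $\sigma\in\{\pm1\}^n$ split $n$ vertices at random into two equal communities. Given $\sigma$, each pair is independently an edge of $G$, with probability $a/n$ if its labels agree and $b/n$ otherwise. Put $\xi_1=(a+b)/2$ and $\xi_2=(a-b)/2$.
\end{definition}

\subsection{Why Not the Trace Method?}

The existing proof has three layers. First, \citet{mas} analyzes the matrix counting self-avoiding paths. He expands it into centered path matrices and remainders, and bounds both families by encoding and counting the circuits in their high traces. He then identifies the eigenvectors through a coupling with a Poisson tree. Second, \citet{abrs} transfer these results to distance matrices. Third, \citet{jin} repeat the expansion with weights and apply perturbation theory.

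One would like to replace the circuit counting by a standard concentration inequality. The obstacle is that the paths have length of order $\log n$. If their edges are handled one at a time, even a constant loss per edge amounts to a power of $n$. That is more than the whole spectral gap near the detection threshold.

\subsection{If Not Traces, Then What?}

\textbf{We apply concentration only to the middle edge of a path.} Each application halves the length, and a bounded number of applications is enough. The argument works directly on the operator of interest.

\begin{definition}[Variable power operator]
Let $A_k$ be the $0$--$1$ matrix of pairs at distance exactly $k$ in $G$, so that $A_0=I$. For $\theta\in\mathbb{R}^{r+1}\setminus\{0\}$, the operator and its generating polynomial are
\[
A^{(r)}_\theta=\sum_{k=0}^r\theta_kA_k,\qquad g(t)=\sum_{k=0}^r\theta_kt^k .
\]
\end{definition}

Below, ``leading'' means largest in absolute value. Recovery means weak recovery, as in the proof of \citet{jin}: we must find signs $\hat\sigma$ with $|\langle\hat\sigma,\sigma\rangle|=\Omega(n)$ with probability tending to one (w.h.p.).

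\begin{theorem}[Spectral separation]\label{thm:main}
Assume
\begin{equation}\label{eq:ass}
\xi_2^2>\xi_1,\qquad r=(c+o(1))\log n,\qquad 0<c\log\xi_1<1/4 .
\end{equation}
Let the weights $\theta$ be arbitrary, possibly depending on $n$. Fix $\epsilon>0$ and put $\eta=\|\theta\|_1n^\epsilon\xi_1^{r/2}$. There is a constant $C=C(a,b)$ such that w.h.p.:
\begin{itemize}
\item[\textbf{(i)}] The eigenvalues of $A^{(r)}_\theta$ can be listed so that $|\lambda_s-t_sg(\xi_s)|\le\eta$ for $s=1,2$, with $t_1,t_2\in[\frac12,C]$, and $|\lambda_s|\le\eta$ for all $s\ge3$.
\item[\textbf{(ii)}] If $|g(\xi_1)|,|g(\xi_2)|\ge\eta$, the communities can be recovered from the two leading eigenvectors.
\end{itemize}
In particular, suppose that the weights are nonvanishing in the sense that
\begin{equation}\label{eq:nv}
|g(\xi_s)|=\Theta\big(\|\theta\|_1|\xi_s|^r\big),\qquad s=1,2 .
\end{equation}
Then the two leading eigenvalues have orders $\Theta(\|\theta\|_1\xi_1^r)$ and $\Theta(\|\theta\|_1|\xi_2|^r)$, the others are at most $\|\theta\|_1n^\epsilon\xi_1^{r/2}$ in absolute value, and recovery succeeds.
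\end{theorem}

The last sentence is the conclusion of \citet{jin}. Their hypothesis is that $\theta_k$ is ``nonvanishing'' for $k>r/2$. This has to be read as \eqref{eq:nv}, because \emph{\eqref{eq:nv} is also necessary for the two stated orders} (Appendix~\ref{app:main}). Thus Theorem~\ref{thm:main} gives their conclusion for every choice of weights for which it is true. Three examples with $a>b$ show what can happen.
\begin{itemize}
\item The weights $\theta_k=2^k$ satisfy \eqref{eq:nv}.
\item If the weights are bounded, and bounded below by a positive constant for $k>r/2$, then separation and recovery hold. The leading eigenvalues are $\Theta(\xi_s^r)$, so the originally stated orders are too large by the factor $\|\theta\|_1=\Theta(\log n)$.
\item If $g(t)=(t-\xi_1)(t-\xi_2)(1+t+\dots+t^{r-2})$, then $|\theta_k|=\Theta(1)$ for all $k\ge2$, yet no eigenvalue exceeds $\eta$ in absolute value.
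\end{itemize}

Section~\ref{sec:local} constructs the signal part of the operator, and Section~\ref{sec:cut} bounds the rest. The Appendix contains all proofs. Beyond textbook facts, they use only two general concentration inequalities, stated in Section~\ref{sec:local}.

\subsection{Related Works}

\textbf{Spectral separation.} Recovery for $\xi_2^2>\xi_1$ is due to \citet{mas} and \citet{mns}. It is also achieved by the nonbacktracking matrix \citep{blm} and the Bethe Hessian \citep{dm}. The closest results are those of \citet{abrs} and \citet{sm} on distance matrices. The latter work gives a low-rank approximation like our Proposition~\ref{prop:rank}, for $c\log\xi_1<1/12$. Both rest on trace bounds for path matrices. Both state a polylogarithmic factor in place of the $n^\epsilon$ of \citet{jin}, a refinement that we do not prove.

\textbf{Local analysis.} Our supporting estimates adapt known ideas and are proved here in full. The growth estimate for spheres follows \citet[Theorem~2.3]{mas}. The treatment of pairs near short cycles follows \citet{abrs} and \citet{sm}. The use of Efron--Stein for local averages and the randomized rounding follow \citet{blm}.

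\textbf{Splitting and decoupling.} The entries of our product $A_i'HA_j'$ are the sphere-comparison statistics of \citet[Definition~5]{as}, who use them at larger radii to compare the labels of two vertices. Averaging over a random split is a classical decoupling device \citep{bt}. Decoupling followed by repeated matrix concentration is used for polynomial random matrices by \citet{tw} and \citet{blnv}, with a loss at each degree. To our knowledge, the new step here is to cut at the middle edge and recurse on the operator norm.

\section{Local Exploration: Finding the Signal}\label{sec:local}

\textbf{Setup.} Condition on $\sigma$ and write $d=\xi_1$. By \eqref{eq:ass}, we have $1<\sqrt d<|\xi_2|\le d$ and $d^{4r}\le n^{1-\Omega(1)}$. Since we will delete edges, we allow $a,b$ to depend on $n$, provided they converge to limits satisfying \eqref{eq:ass}. We call such a model \emph{admissible}. Define
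\[
\Phi=n^{-1/2}\begin{bmatrix}\one&\sigma\end{bmatrix},\qquad
\Lambda=\operatorname{diag}(\xi_1,\xi_2),\qquad
P=\Phi\Lambda\Phi^\top,\qquad
U=A_r\Phi\Lambda^{-r}.
\]
The columns of $\Phi$ are orthonormal, and $P_{uv}\le2d/n$ is the probability of the edge $uv$. The columns of $U$ will be the signal directions. Let $S_k(x)$ and $B_k(x)$ be the sphere and the ball of radius $k$ about $x$. Let $Z$ be the set of vertices on cycles of length at most $2r$.

\textbf{Negligible factors.} Following \citet{eky}, write $X\prec Y$ if, for all fixed $\epsilon,D>0$, we have $\Pb(X>n^\epsilon Y)\le n^{-D}$ for large $n$, uniformly in all vertex and length indices. A matrix is $O_\prec(Y)$ if its operator norm is $\prec Y$. This relation absorbs logarithms, and respects products as well as sums and maxima of polynomially many terms. If $0\le X\le n^{O(1)}$ always and $Y\ge n^{-O(1)}$ is deterministic, then by Markov's inequality $X\prec Y$ passes to any conditional expectation of $X$. Every variable that we average has such a polynomial bound.

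\textbf{Two standard inequalities.} The first is the Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $X_e$ be independent centered $m\times m$ matrices with $\|X_e\|\le L$, and let $\nu$ bound the norms of $\sum\E X_eX_e^\top$ and $\sum\E X_e^\top X_e$. Then $\Pb(\|\sum X_e\|\ge t)\le2m\exp\big(-\frac{t^2/2}{\nu+Lt/3}\big)$. For $1\le m\le n$ this gives
\begin{equation}\label{eq:bern}
\Big\|\sum X_e\Big\|\prec\sqrt\nu+L .
\end{equation}
The second is the Efron--Stein moment inequality \citep{bblm}, in the form of \citet[Theorem~4.2]{pmt}. Let $F$ be a bounded real function of independent variables $\omega=(\omega_e)$, and let $F^{(e)}$ be its value after resampling $\omega_e$. For every integer $p\ge1$,
\begin{equation}\label{eq:es}
\E|F-\E F|^{2p}\le(4p)^p\,\E V^p,\qquad V=\tfrac12\sum_e\E\big[(F-F^{(e)})^2\mid\omega\big].
\end{equation}

The scalar case of \eqref{eq:bern}, together with \eqref{eq:es}, gives all that we need about neighborhoods.

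\begin{proposition}\label{prop:local}
In every admissible model:
\begin{itemize}
\item[(a)] $|B_k(x)|\prec d^k$ for $k\le2r$, and $|Z\cap B_r(x)|\prec1$.
\item[(b)] For $k\le r$, each entry of $A_k\Phi-U\Lambda^k$ is $O_\prec(d^{k/2}/\sqrt n)$.
\item[(c)] $\Phi^\top A_r\Phi=\Lambda^r+O_\prec(d^{2r}/\sqrt n)$, and $\|U\|^2\le C_0+O_\prec(d^{2r}/\sqrt n)$ for a constant $C_0$ depending only on the limits of $a$ and $b$.
\end{itemize}
\end{proposition}

\section{From Long to Short Distances}\label{sec:cut}

\textbf{Edge splitting.} Delete each edge of $G$ independently with probability $q=1/r$. Let $G'$ be the remaining graph and $H$ the adjacency matrix of the deleted edges. Then $G'$ follows the admissible model with parameters $(1-q)a$ and $(1-q)b$. Primes denote the objects of that model, so $\Lambda'=(1-q)\Lambda$. Write $\E_G$ for the average over deletions with $G$ fixed.

A path of length $k\le r$ loses one prescribed edge, and no other, with probability $q(1-q)^{k-1}\ge1/(4r)$. On a forest this gives the following identities with no error.

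\begin{proposition}\label{prop:cut}
In every admissible model, for $i,j\ge0$ with $k=i+j+1\le r$,
\[
\E_G[A_i'HA_j']=q(1-q)^{k-1}A_k+O_\prec(d^{k/2}),\qquad
\E_G[A_r']=(1-q)^rA_r+O_\prec(d^{r/2}).
\]
\end{proposition}

\textbf{Halving the exponent.} Given $G'$, the edges of $H$ are independent. When $H$ stands between two fixed symmetric matrices, \eqref{eq:bern} bounds the fluctuation of the product by the \emph{operator norm} of one factor times the largest \emph{column norm} of the other. The columns of $A_j'$ are indicators of spheres, so their norms are already $\prec d^{j/2}$. Hence only one half of the path pays for a poor operator norm bound. Applying this to what is left after the signal is removed gives our main estimate.

\begin{proposition}\label{prop:rank}
In every admissible model, $A_k=U\Lambda^kU^\top+O_\prec(d^{k/2})$ for $0\le k\le r$.
\end{proposition}

The same $U$ serves for every $k$. Therefore $A^{(r)}_\theta$ is close to $Ug(\Lambda)U^\top$ for all weights at once, and Theorem~\ref{thm:main} follows by linear algebra.

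\section{Conclusion}

Spectral separation of the variable power operator follows from local estimates, one splitting identity and the matrix Bernstein inequality. The path expansion, both circuit counts and the coupling with a branching process are not needed. Up to the noise level, the weights matter only through $g(\xi_1)$ and $g(\xi_2)$.

{\small
\begin{thebibliography}{99}
\bibitem[Abbe et al.(2020)]{abrs} E. Abbe, E. Boix-Adser\`a, P. Ralli and C. Sandon. Graph powering and spectral robustness. \emph{SIAM J. Math. Data Sci.} 2, 2020. arXiv:1809.04818.
\bibitem[Abbe and Sandon(2015)]{as} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
\bibitem[Bandeira et al.(2025)]{blnv} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
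\bibitem[Bordenave et al.(2018)]{blm} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
\bibitem[Boucheron et al.(2005)]{bblm} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
\bibitem[Bourgain and Tzafriri(1987)]{bt} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem[Dong and McKenzie(2026)]{dm} D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802, 2026.
\bibitem[Erd\H{o}s et al.(2013)]{eky} L. Erd\H{o}s, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 2013.
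\bibitem[Jin et al.(2021)]{jin} M. Jin, H. Chang, W. Zhu and S. Sojoudi. Power up! Robust graph convolutional network via graph powering. \emph{AAAI}, 2021. arXiv:1905.10029.
\bibitem[Massouli\'e(2014)]{mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014. arXiv:1311.3085.
\bibitem[Mossel et al.(2018)]{mns} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem[Paulin et al.(2016)]{pmt} D. Paulin, L. Mackey and J. A. Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.} 44, 2016. arXiv:1408.3470.
\bibitem[Stephan and Massouli\'e(2019)]{sm} L. Stephan and L. Massouli\'e. Robustness of spectral methods for community detection. \emph{COLT}, 2019. arXiv:1811.05808.
\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
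\bibitem[Tulsiani and Wu(2025)]{tw} M. Tulsiani and J. Wu. Simple norm bounds for polynomial random matrices via decoupling. \emph{ITCS}, 2025. arXiv:2412.07936.
\end{thebibliography}
}

\appendix

\section{Proof of Proposition \ref{prop:local}}

Fix $x$ and drop it from the notation. Let $(f,\xi)$ be $(\one,\xi_1)$ or $(\sigma,\xi_2)$, and put
\[
Y_k=(A_kf)_x=\sum_{y\in S_k}f_y,\qquad \Delta_k=Y_{k+1}-\xi Y_k .
\]
Given $S_0,\dots,S_k$, the vertices $y\notin B_k$ join $S_{k+1}$ independently, with probabilities
\[
1-\prod_{z\in S_k}(1-P_{yz})\in[m_y-m_y^2,\,m_y],\qquad m_y=\sum_{z\in S_k}P_{yz}\le\frac{2d|S_k|}{n}.
\]
Since $Pf=\xi f$, the sum of $f_ym_y$ over all vertices $y$ is $\xi Y_k$. So, conditionally, $Y_{k+1}$ is a sum of independent terms bounded by $1$, with
\begin{equation}\label{eq:step}
\text{mean }\ \xi Y_k+O(|B_k|^2/n)\qquad\text{and variance at most }\ d|S_k| .
\end{equation}
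For $f=\one$ the mean is also at most $d|S_k|$, so $\E|S_k|\le d^k$.

\textbf{Part (a).} Fix $\epsilon>0$. By \eqref{eq:bern}, with probability $1-n^{-\omega(1)}$ we have $\sqrt{|S_{k+1}|}\le\sqrt{d|S_k|}+n^\epsilon$ for all $k<2r$. Dividing by $d^{(k+1)/2}$ and summing gives $|S_k|=O(n^{2\epsilon}d^k)$. Hence $|B_k|\prec d^k$.

Next, run breadth-first search to depth $2r$, testing only pairs with an undiscovered endpoint. This yields a spanning tree of $B_{2r}$, and every other pair inside $B_{2r}$ is either known to be absent or untested. The number $\kappa$ of non-tree edges in $B_{2r}$ is thus conditionally dominated by $\mathrm{Bin}(|B_{2r}|^2,2d/n)$. This binomial has mean $\prec d^{4r}/n\le1$, so $\kappa\prec1$ by \eqref{eq:bern}. The cycles of length at most $2r$ that meet $B_r$ lie in $B_{2r}$, whose cycle space has dimension $\kappa$. At most $\kappa$ of them span the others, and hence cover all their edges. So $|Z\cap B_r|\le2r\kappa\prec1$.

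\textbf{Part (b).} For $l<r$, part (a), \eqref{eq:step} and \eqref{eq:bern} give
\[
|\Delta_l|\prec d^{l/2},\qquad \E\Delta_l^2=O(d^l),\qquad |\E\Delta_l|\prec d^{2l}/n .
\]
The entry of $\sqrt n\,(U\Lambda^k-A_k\Phi)$ belonging to $x$ and $f$ is
\begin{equation}\label{eq:tele}
\xi^{k-r}Y_r-Y_k=\sum_{l=k}^{r-1}\xi^{k-l-1}\Delta_l .
\end{equation}
Since $|\xi|>\sqrt d$, this is $O_\prec(d^{k/2})$.

\textbf{Part (c).} Take $k=0$ in \eqref{eq:tele}. The triangle inequality in $L^2$ gives $\E(\xi^{-r}Y_r)^2=O(1)$, so $\E\|U\|_F^2\le C_0$. Taking means gives $|\E Y_r-\xi^rf_x|\prec d^{2r}/n$, so $\E\,\Phi^\top A_r\Phi=\Lambda^r+O_\prec(d^{2r}/n)$.

It remains to show that $|F-\E F|\prec d^{2r}/\sqrt n$ when $F$ is an entry of $\Phi^\top A_r\Phi$ or the squared norm of a column of $U$. In both cases $F=n^{-1}\sum_xF_x$, where $F_x$ is determined by $S_r(x)$ and
\[
|F_x|\le|B_r(x)|+d^{-r}|B_r(x)|^2 .
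\]
Flipping a pair $uv$ affects only the terms with $x\in B_r(u)\cup B_r(v)$, and at most triples $\max_x|B_r(x)|$. It therefore changes $F$ by $O_\prec(d^{2r}/n)$. Given $G$, resampling flips $uv$ with probability at most $(A_1)_{uv}+P_{uv}$, and these probabilities have sum $\prec n$. Thus $V\prec d^{4r}/n$ in \eqref{eq:es}. Markov's inequality with $p$ large finishes the proof.\qed

\section{Proof of Proposition \ref{prop:cut}}

Call a pair $(x,y)$ \emph{clean} if no $z\in Z$ has $\dist(x,z)+\dist(z,y)\le k$ in $G$. A clean pair is joined by at most one nonbacktracking walk of length at most $k$. Indeed, such a walk avoids $Z$, so it is a path, and the union of two such paths would contain a cycle of length at most $2k$.

The entry $(A_i'HA_j')_{xy}$ counts the ordered pairs $(u,v)$ such that $uv$ is deleted, $u\in S_i'(x)$ and $v\in S_j'(y)$. Each gives a walk of length $k$ from $x$ to $y$, made of two shortest paths of $G'$ and the edge $uv$. This walk is nonbacktracking because $uv\notin G'$. So for a clean pair the entry is $1$ if $\dist(x,y)=k$ and the shortest path loses exactly its $(i+1)$st edge, and it is $0$ otherwise. The first identity is therefore exact on clean pairs.

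For an arbitrary pair, suppose that two different edges $uv$ and $\tilde u\tilde v$ are counted. Then there is a walk $u\to x\to\tilde u\to\tilde v\to y\to v$ of length $2k-1$ that avoids the edge $uv$. Hence $u,v\in Z\cap B_r(x)$. So every entry is at most $T=2+\max_x|Z\cap B_r(x)|^2\prec1$, whichever edges are deleted.

Let $J$ be the diagonal indicator matrix of $Z$. We have shown that the error matrix is bounded entrywise, in absolute value, by
\[
T\sum_{l+m\le k}A_lJA_m=T\sum_{l+m\le k}(A_lJ)(A_mJ)^\top .
\]
By Proposition~\ref{prop:local}(a), $A_lJ$ has row sums $\prec1$ and column sums $\prec d^l$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. So $\|A_lJ\|\prec d^{l/2}$, and the error is $O_\prec(d^{k/2})$.

For the second identity take $k=r$. For a clean pair, $(A_r')_{xy}=1$ exactly when $\dist(x,y)=r$ and the shortest path survives. All entries are at most $1$, so the same error bound applies.\qed

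\section{Proof of Proposition \ref{prop:rank}}

Put $R_k=A_k-U\Lambda^kU^\top$. Proposition~\ref{prop:local}(b) with $k=0$ shows that the entries of $U$ are $O_\prec(n^{-1/2})$, so $\|U\|\prec1$. Part (c) gives, for $k\le r$,
\begin{equation}\label{eq:dual}
\Lambda^k(I-U^\top\Phi)=\Lambda^{k-r}(\Lambda^r-\Phi^\top A_r\Phi)=O_\prec(d^{2r}/\sqrt n).
\end{equation}
Writing $e_v$ for the coordinate vectors, we obtain
\begin{equation}\label{eq:easy}
\|R_k\|\prec d^k,\qquad \|R_ke_v\|\prec d^{k/2},\qquad \|R_k\Phi\|\prec d^{k/2}.
\end{equation}
The first bound uses the row sums of $A_k$. The second holds because $\|R_ke_v\|\prec|S_k(v)|^{1/2}+d^k/\sqrt n$. The third follows from $R_k\Phi=(A_k\Phi-U\Lambda^k)+U\Lambda^k(I-U^\top\Phi)$.

\begin{lemma}[Halving]\label{lem:half}
Let $\beta>0$. Suppose that $\|R_k\|\prec d^{(1/2+\beta)k}$ for $0\le k\le r$ in every admissible model. Then the same is true with $\beta/2$ in place of $\beta$.
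\end{lemma}

By \eqref{eq:easy}, the hypothesis holds for $\beta=1/2$. It therefore holds for $\beta=2^{-m}$, for every fixed $m\ge1$. Since $d^{\beta k}\le n^{\beta/4}$, this proves the proposition.\qed

\subsection{Proof of Lemma \ref{lem:half}}

There is nothing to prove for $k=0$. Otherwise write $k=i+j+1$ with $0\le i,j\le k/2$, and let $N=d^{(1/2+\beta/2)k}$ be the desired bound. The hypothesis, applied to $G'$, gives
\begin{equation}\label{eq:hyp}
\|R_i'\|\,d^{j/2}+d^{i/2}\,\|R_j'\|\prec N .
\end{equation}
The bounds \eqref{eq:easy} also hold for $G'$.

\textbf{Step 1: the middle edge.} We show that $\|R_i'HR_j'\|\prec N$. Given $G'$, the entries $H_{uv}$ with $u<v$ are independent Bernoulli variables. The mean $h_{uv}$ is $0$ if $uv\in G'$, and otherwise
\[
h_{uv}=\frac{qP_{uv}}{1-(1-q)P_{uv}}=qP_{uv}+O(n^{-2}),\qquad h_{uv}\le\frac{2d}n .
\]
All degrees are $\prec1$, so row sums give $\E[H\mid G']=qP+O_\prec(1/n)$. By \eqref{eq:easy},
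\[
R_i'\,\E[H\mid G']\,R_j'=q(R_i'\Phi)\Lambda(R_j'\Phi)^\top+O_\prec(d^k/n)=O_\prec(d^{k/2}).
\]
The fluctuation about this mean is $\sum_{u<v}(H_{uv}-h_{uv})W_{uv}$, where $W_{uv}=R_i'(e_ue_v^\top+e_ve_u^\top)R_j'$. By \eqref{eq:easy}, $\|W_{uv}\|\prec d^{k/2}$. In the semidefinite order,
\[
\sum_{u<v}h_{uv}W_{uv}W_{uv}^\top
\le\frac{4d}{n}\sum_{u,v}\|R_j'e_v\|^2\,R_i'e_ue_u^\top R_i'
\le4d\max_v\|R_j'e_v\|^2\,(R_i')^2 .
\]
This has norm $\prec N^2$ by \eqref{eq:easy} and \eqref{eq:hyp}. The same holds for the sum with $W_{uv}^\top W_{uv}$, on exchanging $i$ and $j$. Now apply \eqref{eq:bern} conditionally on $G'$.

\textbf{Step 2: restoring the signal of $G'$.} For $\by\in\mathbb{R}^n$ put $\rho(\by)=\|\by\|+d^{-r/2}\|\Phi^\top A_r'\by\|$. By the definition of $U'$,
\[
A_j'\by=R_j'\by+U'(\Lambda')^{j-r}\Phi^\top A_r'\by .
\]
The last term has norm at most $4\|U'\|d^{j/2}\rho(\by)$, because $|\xi_2|>\sqrt d$ and $(1-q)^r\ge1/4$. Split $A_i'\bx$ in the same way, so that $\bx^\top A_i'HA_j'\by$ becomes a sum of four terms. Step~1 bounds one of them. The other three are bounded using \eqref{eq:hyp} and $\|H\|,\|U'\|\prec1$. We obtain a single random variable $\Gamma\prec N$ such that
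\begin{equation}\label{eq:bil}
|\bx^\top A_i'HA_j'\by|\le\Gamma\rho(\bx)\rho(\by)\qquad\text{for all }\bx,\by\in\mathbb{R}^n .
\end{equation}

\textbf{Step 3: removing the signal of $G$.} Let $\Pi=I-\Phi U^\top$. This matrix depends only on $G$, and $\|\Pi\|\prec1$. By \eqref{eq:dual}, $\Lambda^lU^\top\Pi=\Lambda^l(I-U^\top\Phi)U^\top=O_\prec(1)$ for all $l\le r$. Using $\|R_k\Phi\|\prec d^{k/2}$ and the cases $l=k$ and $l=r$, we get
\begin{equation}\label{eq:proj}
R_k=\Pi^\top R_k\Pi+O_\prec(d^{k/2})=\Pi^\top A_k\Pi+O_\prec(d^{k/2}),\qquad \Phi^\top A_r\Pi=O_\prec(1).
\end{equation}
We claim that $\Pi$ also removes the signal of $G'$ on average:
\begin{equation}\label{eq:rho}
\sup_{\|\by\|=1}\E_G\,\rho(\Pi\by)^2\prec1 .
\end{equation}
Let $\phi$ be a column of $\Phi$, let $\psi=A_r'\phi$, and let $\Sigma$ be the covariance matrix of $\psi$ given $G$. For unit $\by$,
\[
\E_G\langle\psi,\Pi\by\rangle^2\le\|\Pi^\top\E_G\psi\|^2+\|\Pi\|^2\|\Sigma\| .
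\]
The first term is $\prec d^r$, by \eqref{eq:proj} and the second identity of Proposition~\ref{prop:cut}. For the second term, note that $|\psi_x|\le|B_r(x)|/\sqrt n$ and that $\psi_x$ depends only on the deletions inside $B_r(x)$. So $|\Sigma_{xy}|\prec d^{2r}/n$, and $\Sigma_{xy}=0$ unless $y\in B_{2r}(x)$. Row sums give $\|\Sigma\|\prec d^{4r}/n\le1$, which proves \eqref{eq:rho}.

\textbf{Step 4: averaging.} Apply \eqref{eq:bil} to $\Pi\bx$ and $\Pi\by$ for unit vectors $\bx,\by$, and take $\E_G$. For any fixed $\epsilon>0$, the event $\Gamma>n^\epsilon N$ contributes at most $n^{O(1)}\Pb(\Gamma>n^\epsilon N\mid G)\prec1$. On its complement, use Cauchy--Schwarz and \eqref{eq:rho}. Both bounds are uniform in $\bx$ and $\by$, so
\[
\big\|\Pi^\top\E_G[A_i'HA_j']\,\Pi\big\|\prec N .
\]
Since $q(1-q)^{k-1}\ge1/(4r)$, Proposition~\ref{prop:cut} gives $\|\Pi^\top A_k\Pi\|\prec N$. By \eqref{eq:proj}, $\|R_k\|\prec N$.\qed

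\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $M=A^{(r)}_\theta$ and $C=C_0+1$. Proposition~\ref{prop:rank} (used with $\epsilon/2$), Proposition~\ref{prop:local}(c) and \eqref{eq:dual} show that w.h.p.
\[
\delta:=\|M-Ug(\Lambda)U^\top\|=o(\eta),\qquad \|U\|^2\le C,\qquad \Phi^\top U=I+o(1).
\]
Since $\|U\alpha\|\ge\|\Phi^\top U\alpha\|$ for all $\alpha\in\mathbb{R}^2$, the eigenvalues of $U^\top U$ lie in $[\frac12,C]$.

\textbf{Eigenvalues.} The spectrum of $Ug(\Lambda)U^\top$ consists of $n-2$ zeros and the two eigenvalues of $(U^\top U)^{1/2}g(\Lambda)(U^\top U)^{1/2}$. By the min--max principle, these two are $t_1g(\xi_1)$ and $t_2g(\xi_2)$ with $t_1,t_2\in[\frac12,C]$. By Weyl's inequality, passing to $M$ moves each eigenvalue by at most $\delta$. This proves (i).

\textbf{Recovery.} Let $Q$ be the orthogonal projection onto the complement of the plane spanned by the two leading eigenvectors. Then $\|QM\|\le\delta$, so $\|QUg(\Lambda)U^\top\|\le2\delta$. Both singular values of $g(\Lambda)U^\top$ are at least $\eta/\sqrt2$, so $\|QU\|=o(1)$. Hence $\Phi^\top(I-Q)U=I+o(1)$. In particular, the columns of $(I-Q)U$ span the plane.

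Choose a unit vector $w$ in the plane with $w\perp\one$. This requires no knowledge of $\sigma$. Write $w=(I-Q)U\alpha$, so that $\|\alpha\|\ge C^{-1/2}$. With $K=4\sqrt C$,
\[
\frac{|\langle w,\sigma\rangle|}{\sqrt n}=\|\Phi^\top w\|=(1+o(1))\|\alpha\|\ge\frac2K .
\]
Put $z=\sqrt n\,w/K$, and draw independent signs $\hat\sigma_x$ whose means are the numbers $z_x$ clipped to $[-1,1]$. Clipping changes $z_x$ by at most $z_x^2$. So, given $G$, the mean of $\langle\hat\sigma,\sigma\rangle/n$ has absolute value at least $2/K^2-1/K^2=1/K^2$, and its variance is at most $1/n$. Chebyshev's inequality proves (ii).

\textbf{The condition on the weights.} Since $|\xi_2|>\sqrt{\xi_1}$, we have $\eta=o(\|\theta\|_1|\xi_2|^r)$ for small enough $\epsilon$. Under \eqref{eq:nv}, the last assertion of the theorem then follows from (i) and (ii).

Conversely, suppose that the leading eigenvalues have the two stated orders. By (i), $|g(\xi_1)g(\xi_2)|$ has order $\|\theta\|_1^2|\xi_1\xi_2|^r$. Since $|g(\xi_s)|\le\|\theta\|_1|\xi_s|^r$ for each $s$, this forces \eqref{eq:nv}.\qed

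\end{document}
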